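# Discussion on Self-Censoring m-DAGs: A Short Proof of Identification for Three Binary Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Luo and Geng (2025) study three binary outcomes, each of which may affect its own missingness, with one arrow between missingness indicators. They show that the full law is identifiable if two observed $2\times2$ tables are nonsingular. We prove their baseline theorem with one linear identity and two divisions. The proof needs no preliminary identification lemma, odds ratio parameterization or positivity assumption, and it does not require the outcomes to form a Markov chain. Their follow-up theorem, for outcomes that do form a Markov chain, then follows from a matrix product and a change of labels.

*Key words and phrases:* Missing data models, Missing not at random, Self-censoring, Shadow variable

## 1. Introduction

Luo and Geng (2025) make an instructive addition to the theory of missing data directed acyclic graphs (m-DAGs) presented by Nabi et al. (2025). They let two binary outcomes censor themselves, and let the first missingness indicator affect the second. Under testable conditions, a third incomplete outcome makes the full law identifiable, whether it is measured at baseline (their Theorem 1) or at follow-up (their Theorem 2). In each case, they first recover the full law of a two-outcome subgraph by their Lemma 1 and then extend it to the whole graph.

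The closest results are the following. Their lemma is a two-outcome version of the theorem of Li et al. (2023). That theorem is proved by factorizing the missingness mechanism into odds and odds ratios, showing that the odds ratios are free of the outcomes, and identifying each part. It does not cover the three-outcome graphs, because their collider in general violates its independence assumption. Wang et al. (2026, Theorem 1) treat the same collider under different hypotheses, with a fully observed covariate and a completeness condition in each stratum of the first indicator.

In this discussion, we prove the baseline theorem directly. The simplification has three parts.

1. The two-outcome lemma is dropped. It allows the two indicators to be associated given the outcomes, so it must identify that association. The baseline graph has no such association.
2. The collider needs no separate inversion argument. Its response probability, given response to the first outcome, solves the same equation as the other two response probabilities.
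3. The follow-up theorem needs no identification argument of its own. Since the baseline proof allows any joint law of the outcomes, the follow-up measurement can serve as the baseline.

The linear equation we use is not new. It is the shadow variable equation of D'Haultfœuille (2010), with an incomplete shadow variable as in Li et al. (2023). Related arguments for categorical data appear in Baker et al. (1992) and Ma et al. (2003), and reweighting complete cases is standard. Our contribution is the shorter route. Complete proofs, which invoke none of these results, follow Section 3.

## 2. Identification in Two Self-Censoring m-DAGs

Write $X_k=L_k^{(1)}\in\{0,1\}$ for the $k$th potential outcome and $R_k$ for its missingness indicator. We observe $L_k=X_k$ if $R_k=1$, and $L_k={?}$ otherwise. Thus, for $b\in\{0,1\}$,
$$\{L_k=b\}=\{X_k=b,\ R_k=1\}.$$
The full law is the law of $(X,R)$. It is identifiable if no other full law in the model gives the same law of $L$.

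For $a,b\in\{0,1\}$, define the observed matrices and vectors
$$M_{jk}(a,b)=p(L_j=a,\ L_k=b),\qquad m_j(a)=p(L_j=a).$$
The vector $m_j$ includes units with $L_k$ missing, so it generally differs from the row sums of $M_{jk}$.

After cancelling normalizing constants and cross-multiplying, conditions (2.2), (2.3) and (2.4) of Luo and Geng (2025) become, respectively,
$$\det M_{01}\ne0,\qquad \det M_{12}\ne0,\qquad \det M_{23}\ne0 .$$

We specify each graph by its factorization. These factorizations, and our account of the original argument, follow the text of their Section 2.2. The drawn figures and the online supplement were not available to us.

### 2.1 Identification with a Baseline Measurement

In the baseline m-DAG, their Figure 3(a), the arrows into the indicators are $X_k\to R_k$ for $k=0,1,2$, and $R_1\to R_2$. We allow any dependence among the outcomes.

**Assumption 1.** With $x=(x_0,x_1,x_2)$ and $p(x)$ arbitrary,
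$$p(x,r)=p(x)\,p(r_0\mid x_0)\,p(r_1\mid x_1)\,p(r_2\mid r_1,x_2).$$

**Theorem 1.** *Under Assumption 1, if $M_{01}$ and $M_{12}$ are nonsingular, then the full law of $(X_0,X_1,X_2,R_0,R_1,R_2)$ is identifiable.*

The idea is to look only at units with $L_j=a$. Weighting those who also report outcome $k$ by their inverse response probability must return the total $m_j(a)$. This gives two linear equations for two weights. For $k=2$ we take $j=1$. Observing $L_1$ already fixes $R_1=1$, so the arrow $R_1\to R_2$ does not change the form of the equations.

### 2.2 Identification with a Follow-up Measurement

In the follow-up m-DAG, their Figure 3(b), the outcomes form a chain $X_1\to X_2\to X_3$. The other arrows are $X_k\to R_k$ for $k=1,2,3$, and $R_1\to R_2$.

**Assumption 2.** With $x=(x_1,x_2,x_3)$,
$$p(x,r)=p(x_1,x_2)\,p(r_1\mid x_1)\,p(r_2\mid r_1,x_2)\,p(x_3\mid x_2)\,p(r_3\mid x_3).$$

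**Theorem 2.** *Under Assumption 2, if $M_{12}$ and $M_{23}$ are nonsingular, then the full law of $(X_1,X_2,X_3,R_1,R_2,R_3)$ is identifiable.*

Once the index $3$ is renamed $0$, Assumption 2 is a special case of Assumption 1. It only remains to check that $M_{13}$ is nonsingular. This is a form of the familiar fact that dependence is transitive along a binary Markov chain.

## 3. Discussion

Both theorems of Luo and Geng (2025) thus rest on one linear identity. The positivity needed to use it follows from their determinant conditions. The proof of Theorem 1 also applies to outcomes with finitely many values, provided that $M_{01}$ is square and nonsingular and $M_{12}$ has full column rank.

For comparison, we record what changes if the baseline pair is only assumed to satisfy the independences in their Lemma 1. Neither theorem above uses this statement.

**Proposition 1.** *In Assumption 1, replace $p(r_0\mid x_0)p(r_1\mid x_1)$ by $p(r_0,r_1\mid x_0,x_1)$. Require that the law of $(X_0,X_1,R_0,R_1)$ be strictly positive and satisfy*
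$$R_0\perp\!\!\!\perp X_1\mid(X_0,R_1),\qquad R_1\perp\!\!\!\perp X_0\mid(X_1,R_0).$$
*If $M_{01}$ and $M_{12}$ are nonsingular, then the full law is identifiable in this model.*

The one additional step is the two-variable case of the odds ratio argument of Li et al. (2023). This is the step that the m-DAG makes unnecessary.

## Supplementary Material

### S1. Proof of Theorem 1

Name the response probabilities in Assumption 1 as follows:
$$\pi_0(b)=p(R_0=1\mid X_0=b),\qquad \pi_1(b)=p(R_1=1\mid X_1=b),$$
$$\pi_2(b)=p(R_2=1\mid R_1=1,X_2=b),\qquad \rho(b)=p(R_2=1\mid R_1=0,X_2=b).$$
Together with $p(x)$, they determine the full law.

For $(j,k)=(1,0),(0,1),(1,2)$, Assumption 1 gives
$$M_{jk}(a,b)=p(L_j=a,\ X_k=b)\,\pi_k(b),\tag{1}$$
where the last pair uses that $L_1=a$ implies $R_1=1$. The three matrices are nonsingular, since $M_{10}=M_{01}^{\top}$. In particular, none has a zero column, so $\pi_k(b)>0$. Dividing (1) by $\pi_k(b)$ and summing over $b$ yields
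$$\sum_b \frac{M_{jk}(a,b)}{\pi_k(b)}=m_j(a),\qquad\text{that is,}\qquad \frac1{\pi_k(b)}=\big(M_{jk}^{-1}m_j\big)(b).\tag{2}$$
This identifies $\pi_0,\pi_1,\pi_2$. The complete cases then identify
$$p(x)=\frac{p(L_0=x_0,\ L_1=x_1,\ L_2=x_2)}{\pi_0(x_0)\,\pi_1(x_1)\,\pi_2(x_2)}.\tag{3}$$
Finally,
$$\rho(b)=\frac{p(R_1=0,\ L_2=b)}{\sum_{x_0,x_1}p(x_0,x_1,b)\{1-\pi_1(x_1)\}},\tag{4}$$
because the denominator, which is now identified, equals $p(R_1=0,X_2=b)$. If it is zero, then every cell of the full law that involves $\rho(b)$ is zero, and $\rho(b)$ is not needed. ∎

### S2. Proof of Theorem 2

Let $A(a,b)=p(L_1=a,X_2=b)$ and $K(b,c)=p(L_3=c\mid X_2=b)$, and define $\pi_2$ as above. Assumption 2 gives $L_3\perp\!\!\!\perp(L_1,L_2)\mid X_2$ and
$$M_{12}=A\operatorname{diag}(\pi_2),\qquad M_{23}=\operatorname{diag}(m_2)\,K,\qquad M_{13}=AK .$$
By the first two identities, $A$ and $K$ are nonsingular. Hence so is $M_{13}$. Rename the index $3$ as $0$. Then Assumption 1 holds and $M_{01}=M_{13}^{\top}$, so Theorem 1 applies. ∎

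### S3. Proof of Proposition 1

Redefine $\pi_0(b)=p(R_0=1\mid R_1=1,X_0=b)$ and $\pi_1(b)=p(R_1=1\mid R_0=1,X_1=b)$. The two independences give (1) for the pairs $(1,0)$ and $(0,1)$, and the factorization gives it for $(1,2)$. So (2) identifies $\pi_0,\pi_1,\pi_2$, and with them the positive odds $o_k=(1-\pi_k)/\pi_k$ for $k=0,1$.

Write $g_{r_0r_1}=p(r_0,r_1\mid x_0,x_1)$ and
$$\eta=\frac{g_{00}/g_{10}}{g_{01}/g_{11}}=\frac{g_{00}/g_{01}}{g_{10}/g_{11}} .$$
By the two independences, the first expression depends only on $x_0$ and the second only on $x_1$. Thus $\eta$ is constant, and
$$(g_{11},g_{01},g_{10},g_{00})=g_{11}\cdot\big(1,\ o_0(x_0),\ o_1(x_1),\ \eta\,o_0(x_0)o_1(x_1)\big).$$
Consequently,
$$p(R_0=R_1=0)=\eta\sum_{a,b}M_{01}(a,b)\,o_0(a)\,o_1(b).$$
The sum is positive, so $\eta$ is identified. Since the four entries of $g$ add to one, $g$ is identified too. Equations (3) and (4) finish the proof, with $\pi_0\pi_1$ replaced by $g_{11}$ and $1-\pi_1$ replaced by $g_{00}+g_{10}$. ∎
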